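# GEODESICS AND AN AREA LAW FOR THE FLETCHER–REEVES ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous versions of the Fletcher–Reeves iteration have been obtained by replacing its two parameters with prescribed functions of time. We ask which differential equation appears if exact line search and the Fletcher–Reeves quotient are kept. For a convex function that is $C^4$ off its minimizers and has compact, positively curved level sets, the small-step limit is the geodesic equation on a level set. The slow descent across the levels is governed by a quantity $\Theta$ built from the area of the level set and the length of the search direction. In the small-step limit, $\Theta$ is conserved in the plane, and in every dimension if the level sets are homothetic. In general it is not conserved, but for a suitable random start $\mathbb E[\Theta_{\rm initial}/\Theta_{\rm final}]\to1$. We deduce the asymptotic iteration count in the plane and a lower bound for the expected count in every dimension. As an application, on a $C^4$ norm with positively curved unit sphere, every non-terminating run from the usual start has error of exact order $k^{-1/2}$.

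*Mathematics Subject Classification.* 90C25, 65K05, 70H11.
*Key words and phrases.* Fletcher–Reeves iteration; second-order differential equation; geodesic flow; adiabatic invariant.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be convex, with minimum value $f_*$ and set of minimum points $X_*$. Write $g_k=\nabla f(x_k)$. The Fletcher–Reeves iteration [5] is

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-g_{k+1}+\delta_kp_k, \tag{1.1}$$

with the rules

$$\alpha_k\in\operatorname*{argmin}_{\alpha\ge0} f(x_k+\alpha p_k),\qquad \delta_k=|g_{k+1}|^2/|g_k|^2. \tag{1.2}$$

The usual start is $p_0=-g_0$. We allow any $p_0$ with $\langle g_0,p_0\rangle=-|g_0|^2$, a relation that the iteration preserves. There are no restarts.

Hajba [8] reads (1.1) as an Euler scheme and replaces the rules (1.2) by prescribed functions of time. This leads to the models

$$\ddot x+\gamma(t)\dot x+\alpha(t)\nabla f(x+\dot x)=0,\qquad \ddot x+\gamma(t)\dot x+\alpha(t)\nabla f(x)=0. \tag{1.3}$$

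Under conditions on the coefficients, their Tikhonov regularizations converge to the minimal norm solution. Equations of the first type have since been studied under the name of implicit Hessian damping [1, 10]. The paper [8] ends by asking which properties of the iteration its models preserve. We ask the converse question: *which differential equation does the iteration itself follow when the rules (1.2) are kept, and what does that equation tell us about the iteration?*

The rules contain no step size that could be sent to zero, but the iteration produces small steps on its own. Powell [13] observed that once the angle $\theta_k$ between $p_k$ and $-g_k$ is close to $\pi/2$, the steps are short and the angle tends to stay large. For $f=|x|^2$ in the plane it is constant. This behaviour is discussed further in [7]. Crowder and Wolfe [3] and Powell [12] showed that a nonstandard first direction can reduce convergence on a quadratic to a linear rate. Das Gupta, Freund, Sun and Taylor [4] bounded the worst-case growth of $\theta_k$ on smooth strongly convex functions. We know of no earlier description of the limiting motion in Powell's regime, or of an asymptotic law for the angle on non-quadratic functions.

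We show that the limiting motion is geodesic (Proposition 2.2). The descent is then controlled by

$$\Theta_k=A(f(x_k))\left(\frac{|p_k|}{|g_k|^2}\right)^{n-1}, \tag{1.4}$$

where $A(c)$ is the $(n-1)$-dimensional area of $\Sigma_c=\{f=c\}$. The main result, Proposition 3.2, is an asymptotic identity for $\Theta$ under a random start. It holds in every dimension and needs no ergodicity of the geodesic flow. Proposition 3.3 gives two cases in which $\Theta$ is asymptotically conserved along every run. Section 4 shows that conservation can fail in $\mathbb R^3$ and treats runs from the usual start.

The methods come from mechanics. Averaging, and the role of phase volume as an adiabatic invariant, are classical [2, Chapter 6]. The identity in Proposition 3.2 is modelled on Jarzynski's equality [9]. The scaling (2.1) underlies Zoutendijk's convergence proof [15], and it puts the iteration in a form resembling the SHAKE scheme for constrained motion [14]. The iteration is not defined by a Hamiltonian, so the conservation of phase volume has to be proved. This is done in Lemma 3.1.

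## 2. The second-order differential equation of the iteration

Put $Q(x,w)=\langle\nabla^2f(x)w,w\rangle$. We assume throughout:

**(H)** $f$ is convex, $X_*$ is nonempty and compact, and $f$ is $C^4$ outside $X_*$. Moreover, $Q(x,w)>0$ whenever $x\notin X_*$ and $0\ne w\perp\nabla f(x)$.

Thus the level sets $\Sigma_c$, $c>f_*$, are compact and positively curved. Every strongly convex $C^4$ function satisfies (H).

With $q_k=p_k/|g_k|^2$, the iteration becomes

$$x_{k+1}=x_k+t_kq_k,\qquad\langle g_{k+1},q_k\rangle=0,\qquad q_{k+1}=q_k-\frac{g_{k+1}}{|g_{k+1}|^2}. \tag{2.1}$$

Writing $\sigma_k=|q_k|$, we have

$$\langle g_k,q_k\rangle=-1,\qquad\sigma_{k+1}^2=\sigma_k^2+|g_{k+1}|^{-2},\qquad\cos\theta_k=\frac1{\sigma_k|g_k|}. \tag{2.2}$$

A *state* is a pair $z=(x,q)$ with $\langle g,q\rangle=-1$, where $g=\nabla f(x)$. We denote one step of (2.1) by $\Phi z=(x_+,q_+)$ and put

$$\sigma=|q|,\qquad d=q/\sigma,\qquad\ell=|x_+-x|,\qquad\Delta=f(x)-f(x_+).$$

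Fix a compact interval $I\subset(f_*,\infty)$. Until Section 4.2 we consider states with $f(x)\in I$ and $\sigma\ge\sigma_*$, where $\sigma_*$ is large. The constants in $O(\cdot)$ and $\asymp$ depend on $f$, $I$ and any test function involved, but not on the state. For a function $u(x,d)$ let

$$Xu=\langle\nabla_xu,d\rangle-\frac{Q(x,d)}{|g|^2}\langle\nabla_du,g\rangle .$$

**Lemma 2.1.** *Assume (H) and write $Q=Q(x,d)$.*

1. *One step satisfies*
$$\ell=\frac1{\sigma Q}+O(\sigma^{-2}),\qquad d_+-d=-\ell\,\frac{Q}{|g|^2}\,g+O(\sigma^{-2}), \tag{2.3}$$
$$\Delta=\frac{\ell}{2\sigma}+O(\sigma^{-3})=\frac1{2\sigma^2Q}+O(\sigma^{-3}),\qquad\log\frac{\sigma_+}{\sigma}=\Delta\frac{Q}{|g|^2}+O(\sigma^{-3}). \tag{2.4}$$
2. *Each such state has exactly one preimage under $\Phi$. If $\sigma_0$ is large, the levels along the forward and the backward orbit leave $I$ within $O(\sigma_0^2)$ steps, and until then $\sigma_k\asymp\sigma_0$.*
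3. *If $u$ is $C^2$ near the unit tangent bundles of the $\Sigma_c$, $c\in I$, then*
$$\frac{u(x_+,d_+)}{2\sigma_+}-\frac{u(x,d)}{2\sigma}=\Delta\,Xu(x,d)+O(\sigma^{-3}). \tag{2.5}$$
*Hence $\sum_k\Delta_kXu(x_k,d_k)=O(1/\sigma_0)$ along any part of a run with levels in $I$.*

*Proof.* The vector $d$ is within $O(1/\sigma)$ of a unit tangent vector, so $Q\asymp1$. The function $\varphi(s)=f(x+sd)$ satisfies $\varphi'(0)=-1/\sigma$, $\varphi'(\ell)=0$ and $\varphi''(s)=Q+O(s)$. This gives the formula for $\ell$, and the trapezoidal rule gives the formula for $\Delta$. By (2.2),

$$\log\frac{\sigma_+}{\sigma}=\frac1{2\sigma^2|g|^2}+O(\sigma^{-3}),\qquad d_+=\frac\sigma{\sigma_+}\Big(d-\frac{g_+}{\sigma|g_+|^2}\Big).$$

Substituting $1/\sigma=\ell Q+O(\sigma^{-2})$ completes (1).

Given $(x_+,q_+)$, we recover $q=q_++g_+/|g_+|^2$. The slope $\langle\nabla f,q\rangle$ is monotone on the line $x_++\mathbb Rq$ and vanishes at $x_+$. By (H) it takes the value $-1$ exactly once, at distance $O(1/\sigma)$ from $x_+$. This determines $x$. By (2.4), $0\le\log(\sigma_+/\sigma)\le C\Delta$ and $\Delta\asymp\sigma^{-2}$. Summing along the orbit proves (2).

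By (2.3), $u(x_+,d_+)-u(x,d)=\ell Xu+O(\sigma^{-2})$. Also $1/\sigma_+-1/\sigma=O(\sigma^{-3})$. These give (2.5). The sum in (3) telescopes, with $O(\sigma_0^2)$ errors of size $O(\sigma_0^{-3})$. □

**Proposition 2.2.** *Assume (H). Let $s_k=\ell_0+\dots+\ell_{k-1}$, and let $\xi$ solve*

$$\ddot\xi+\frac{\langle\nabla^2f(\xi)\dot\xi,\dot\xi\rangle}{|\nabla f(\xi)|^2}\,\nabla f(\xi)=0, \tag{2.6}$$

*with $\xi(0)=x_0$ and $\dot\xi(0)$ the normalized projection of $p_0$ onto $g_0^\perp$. Then $\xi$ is a unit speed geodesic of $\Sigma_{f(x_0)}$. For every fixed $\bar s$, as $\sigma_0\to\infty$,*

$$\max_{s_k\le\bar s}\big(|x_k-\xi(s_k)|+|d_k-\dot\xi(s_k)|\big)=O(1/\sigma_0).$$

*Proof.* Equation (2.6) gives $\frac{d^2}{ds^2}f(\xi)=0$, and the initial velocity is tangent. So $\xi$ stays on the level set and has normal acceleration, which makes it a geodesic.

While $s_k\le\bar s$, the level drops by $O(1/\sigma_0)$, by (2.4). By (2.3), $(x_k,d_k)$ is Euler's scheme for (2.6), with steps $\ell_k\asymp1/\sigma_0$, local errors $O(\ell_k^2)$ and initial error $O(1/\sigma_0)$. The vector field is locally Lipschitz, so the discrete Gronwall inequality gives the estimate. □

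## 3. Conservation theorems

A geodesic does not descend. To cross a fixed range of levels, the iteration travels a distance of order $\sigma_0$, far beyond the reach of Proposition 2.2. We now study this longer scale. For $c<f(x_0)$, let $k(c)$ be the last index with $f(x_k)\ge c$.

### 3.1. Arbitrary dimension

Write a state as $q=v-g/|g|^2$, where $v=re$, $r\ge0$, and $e$ is a unit tangent vector of $\Sigma_c$, $c=f(x)$. Let $L_c$ be the probability measure on the unit tangent bundle of $\Sigma_c$ under which $x$ is uniform with respect to area and $e$ is uniform given $x$. With $\omega=|S^{n-2}|$, define two measures on states:

$$d\nu=dc\,dA\,dv=\omega A(c)\,r^{n-2}\,dc\,dL_c\,dr,\qquad dm=2Q(x,q)\,d\nu .$$

**Lemma 3.1.** *Assume (H). If $z,\Phi z,\dots,\Phi^jz$ have levels in $I$, then the Jacobian of $\Phi^j$ at $z$ with respect to $m$ is $1+O(1/\sigma)$, uniformly in $j$.*

*Proof.* Let $\mu_\tau=\delta(\langle\nabla f(x),q\rangle-\tau)\,dx\,dq$, where $\delta$ is the Dirac distribution. By the coarea formula, $\mu_{-1}=\nu/|g|^2$.

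The flow $(x,q)\mapsto(x+tq,q)$ preserves $dx\,dq$ and changes $\langle\nabla f,q\rangle$ at the rate $Q(x,q)$. The line search is its transition map from $\tau=-1$ to $\tau=0$. It therefore carries the flux $Q\mu_{-1}$ to the flux $Q\mu_0$. For fixed $x_+$ the update of $q$ is a translation, which carries $\mu_0$ to $\mu_{-1}$.

Hence $\Phi$ has Jacobian $Q(x,q)/Q(x_+,q)$ with respect to $\mu_{-1}$. With respect to $m=2|g|^2Q\mu_{-1}$, its Jacobian is

$$\mathcal J=\frac{|g_+|^2}{|g|^2}\cdot\frac{Q(x_+,q_+)}{Q(x_+,q)}. \tag{3.1}$$

We expand at $x_+$. Put $h=g_+$, $G=|h|^2$, $H=\nabla^2f(x_+)$, $T=D^3f(x_+)$, $Q=\langle Hd,d\rangle$ and $\beta=\langle Hd,h\rangle/G$. Then

$$g=h-\ell Hd+\tfrac12\ell^2T[d,d]+O(\ell^3).$$

Taking the inner product with $d$, and then the squared norm, gives

$$\frac1{\sigma Q}=\ell-\frac{\ell^2T[d,d,d]}{2Q}+O(\ell^3),\qquad
\frac{|g|^2}{G}=1-2\beta\ell+\ell^2\,\frac{|Hd|^2+T[d,d,h]}{G}+O(\ell^3).$$

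Since $q_+=\sigma d-h/G$,

$$\frac{Q(x_+,q_+)}{Q(x_+,q)}=1-\frac{2\beta}{\sigma Q}+\frac{\langle Hh,h\rangle}{\sigma^2G^2Q}
=1-2\beta\ell+\ell^2\Big(\frac{\beta\,T[d,d,d]}{Q}+\frac{Q\langle Hh,h\rangle}{G^2}\Big)+O(\ell^3).$$

The first-order terms cancel in (3.1), and we are left with

$$\log\mathcal J=\ell^2\Big(\frac{\beta\,T[d,d,d]}{Q}+\frac{Q\langle Hh,h\rangle}{G^2}-\frac{|Hd|^2+T[d,d,h]}{G}\Big)+O(\ell^3). \tag{3.2}$$

Over $\sigma^2$ steps these terms could add up to a quantity of order one. They do not, because the bracket is $Q$ times a derivative along the geodesic flow. To see this, let

$$B(x,d)=\frac{\langle\nabla^2f(x)d,\nabla f(x)\rangle}{|\nabla f(x)|^2\,Q(x,d)}.$$

At $(x_+,d)$, the operator $X$ maps the numerator of $B$ to

$$T[d,d,h]+|Hd|^2-Q\langle Hh,h\rangle/G,$$

and the denominator to $G\,T[d,d,d]$. By the quotient rule, the bracket in (3.2) equals $-Q\,XB(x_+,d)$. As $\ell^2Q=2\Delta+O(\sigma^{-3})$, we obtain

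$$\log\mathcal J=-2\Delta\,XB(x,d)+O(\sigma^{-3}).$$

The function $B$ is $C^2$, so Lemma 2.1(3) finishes the proof. □

Fix levels $f_*<c<c_1<c_2$. We define a random start with parameter $\Lambda$ as follows.

- The level $f(x_0)$ is uniform on $[c_1,c_2]$.
- Given this level, $(x_0,e)$ has law $L_{f(x_0)}$.
- Independently, $\log r$ is uniform on $[\log\Lambda,2\log\Lambda]$.
- The first direction is $p_0=-g_0+|g_0|^2re$.

Let $H_T(x)$ be the Hessian form restricted to $\nabla f(x)^\perp$, and put

$$V(c)=\int_{\Sigma_c}(\det H_T)^{-1/2}\,dA .$$

**Proposition 3.2 (area law).** *Assume (H), and let $\Lambda\to\infty$ in the random start above. Then:*

1. *for every continuous $\psi\ge0$ defined near the unit tangent bundle of $\Sigma_c$,*
$$\mathbb E\Big[\frac{\Theta_0}{\Theta_{k(c)}}\,\psi(x_{k(c)},d_{k(c)})\Big]\to\int\psi\,dL_c ; \tag{3.3}$$
*in particular, $\mathbb E[\Theta_0/\Theta_{k(c)}]\to1$;*
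2. *$\liminf\mathbb E\log(\Theta_{k(c)}/\Theta_0)\ge0$, and for every $t>0$,*
$$\limsup\mathbb P\big(\Theta_{k(c)}\le e^{-t}\Theta_0\big)\le e^{-t};$$
3. *the number of iterations satisfies*
$$\liminf\ \mathbb E\Big[\frac{k(c)}{\Theta_0^{2/(n-1)}}\Big]\ge2\int_c^{c_1}V(c')^{-2/(n-1)}\,dc'.$$

*Proof.* Take $I$ with $[c,c_2]$ in its interior. Let $\mathcal F$ be the set of states with $f(x)\ge c>f(x_+)$. Let $\mathcal S$ be the set of states with $c_1\le f(x)\le c_2$. For $z\in\mathcal S$, let $\pi z$ be the unique state of its forward orbit that lies in $\mathcal F$. Below, $C$ is a fixed large constant.

*Step 1: transport to the level $c$.* Let $\Psi\ge0$ be a measurable function on $\mathcal F$ supported in $\{r\ge\Lambda/C\}$. By (2.4), $d\nu=(1+O(1/\sigma))\,\Delta\,dm$. Split $\mathcal S$ according to the number $j$ with $\pi z=\Phi^jz$, and substitute $w=\Phi^jz$. Lemmas 2.1(2) and 3.1 give

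$$\int_{\mathcal S}\Psi(\pi z)\,d\nu=(1+O(1/\Lambda))\int_{\mathcal F}\Psi(w)\sum_{j:\,\Phi^{-j}w\in\mathcal S}\Delta(\Phi^{-j}w)\,dm(w).$$

The backward orbit of $w$ crosses all of $[c_1,c_2]$, so the sum telescopes to $c_2-c_1+O(\Lambda^{-2})$. Thus

$$\int_{\mathcal S}\Psi(\pi z)\,d\nu=(1+O(1/\Lambda))(c_2-c_1)\int_{\mathcal F}\Psi\,dm. \tag{3.4}$$

*Step 2: the measure on $\mathcal F$.* Use the coordinates $(c',x,e,r)$, where $c'=f(x)$. Then

$$\frac{dm}{\Theta}=(1+O(1/r))\;2r^2Q(x,e)\;\omega\,dc'\,dL_{c'}\,\frac{dr}r.$$

By (2.4), the set $\mathcal F$ is given by

$$0\le c'-c<\frac{1+O(1/r)}{2r^2Q(x,e)}.$$

Identify the unit tangent bundles of nearby levels with that of $\Sigma_c$ by a smooth family of diffeomorphisms, and integrate over $c'$ first. The factor $2r^2Q$ cancels. For $r_2>r_1\to\infty$ we get

$$\int_{\mathcal F\cap\{r_1\le r\le r_2\}}\frac{\psi}{\Theta}\,dm=\omega\log\frac{r_2}{r_1}\Big(\int\psi\,dL_c+o(1)\Big). \tag{3.5}$$

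*Step 3: the expectation.* On $\mathcal S\cap\{\Lambda\le r\le\Lambda^2\}$, the random start has density

$$\frac{1+O(\Lambda^{-2})}{\omega(c_2-c_1)\,\Theta\,\log\Lambda}$$

with respect to $\nu$. The left side of (3.3) therefore equals

$$\frac{1+o(1)}{\omega(c_2-c_1)\log\Lambda}\int_{\mathcal S\cap\{\Lambda\le r\le\Lambda^2\}}\frac\psi\Theta(\pi z)\,d\nu(z).$$

By Lemma 2.1(2), $r(\pi z)\asymp r(z)$. So the domain of integration contains $\{C\Lambda\le r(\pi z)\le\Lambda^2/C\}$ and is contained in $\{\Lambda/C\le r(\pi z)\le C\Lambda^2\}$. Apply (3.4) and (3.5) to both sets. In each case $\log(r_2/r_1)=\log\Lambda+O(1)$, which proves (1). Statement (2) follows from the inequalities of Jensen and Markov.

*Step 4: the iteration count.* For $c'\in(c,c_1)$, let $Y_{c'}$ be the value of $\sigma^2Q(x,d)/\Theta_0^{2/(n-1)}$ at the index $k(c')$. The mean of $Q(x,e)^{-(n-1)/2}$ over the unit tangent vectors at $x$ is $(\det H_T)^{-1/2}$, by the formula for the volume of an ellipsoid. Applying (3.3) at the level $c'$ with $\psi=Q^{-(n-1)/2}$ gives

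$$\mathbb E\,Y_{c'}^{-(n-1)/2}\to V(c').$$

By Jensen's inequality, $\liminf\mathbb E\,Y_{c'}\ge V(c')^{-2/(n-1)}$. Each step contributes at most $1$ to the first integral below, so (2.4) gives

$$k(c)+1\ge\int_c^{c_1}\frac{dc'}{\Delta_{k(c')}}=(2+O(1/\Lambda))\,\Theta_0^{2/(n-1)}\int_c^{c_1}Y_{c'}\,dc'.$$

Fatou's lemma proves (3). □

### 3.2. Planar and homothetic level sets

In two cases no randomization is needed.

**Proposition 3.3.** *Assume (H) and one of the following conditions:*

- (a) *$n=2$;*
- (b) *$f=\phi\circ\rho$, where $\rho$ is positively homogeneous of degree one, positive and $C^4$ off the origin, and $\phi$ is $C^4$ on $(0,\infty)$ with $\phi'>0$.*

*Then every run satisfies*

$$\Theta_k=\Theta_0\,(1+O(1/\sigma_0))$$

*as long as its levels lie in $I$. In case (a), with $\tau$ the unit tangent, we also have, for $c\in I$ below $f(x_0)$,*

$$k(c)=2\Theta_0^2\int_c^{f(x_0)}\frac1{A(c')^3}\Big(\oint_{\Sigma_{c'}}Q(x,\tau)\,ds\Big)dc'+O(\sigma_0). \tag{3.6}$$

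*Proof.* (a) Here $A(c)$ is the perimeter of $\Sigma_c$. Since $d_+-d=O(1/\sigma)$, we can orient $\tau$ so that $d_k=\tau(x_k)+O(1/\sigma_0)$ throughout the run.

Let $w(x)$ be a $C^2$ function, and let $\bar w(c)$ be its mean on $\Sigma_c$ with respect to arc length. Fix a ray issuing from a point of $X_*$. It meets each level curve once, transversally. Integrating $w-\bar w(f)$ along the level curves from this ray gives a single-valued $C^2$ function $u(x)$ with

$$\langle\nabla u,\tau\rangle=w-\bar w(f).$$

Along the run, $Xu=w-\bar w(f)+O(1/\sigma_0)$. Hence Lemma 2.1(3) yields

$$\sum_{j<k}\Delta_jw(x_j)=\int_{f(x_k)}^{f(x_0)}\bar w(c')\,dc'+O(1/\sigma_0). \tag{3.7}$$

Take $w=Q(x,\tau)/|g|^2$. The curvature of $\Sigma_c$ is $Q(x,\tau)/|g|$, and the curve moves with normal speed $1/|g|$ as $c$ increases. The first variation of length therefore gives $\bar w=A'/A$. By (2.4) and (3.7),

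$$\log\frac{\sigma_k}{\sigma_0}=\log\frac{A(f(x_0))}{A(f(x_k))}+O(1/\sigma_0),$$

which is the conservation of $\Theta$. Using it in (2.4), we find for each step

$$1=(1+O(1/\sigma_0))\;2\Theta_0^2\,\Delta_j\,\frac{Q(x_j,\tau)}{A(f(x_j))^2}.$$

Summing over $j$ and applying (3.7) with $w=Q/A(f)^2$ gives (3.6).

(b) The quantity $E=\langle x,g\rangle=\rho\phi'(\rho)$ is a function of the level only. For $u=\langle x,d\rangle/E$ we have

$$Xu=\frac1E-\frac Q{|g|^2}+O(1/\sigma),\qquad\log\frac{\rho(x_+)}{\rho(x)}=-\frac\Delta E+O(\sigma^{-4}).$$

By (2.4) and (2.5), the function $Z=\log(\sigma\rho(x))+u/(2\sigma)$ satisfies

$$Z_+-Z=O(\sigma^{-3}). \tag{3.8}$$

Since $A(f(x))$ is proportional to $\rho(x)^{n-1}$, summing over $O(\sigma_0^2)$ steps proves the claim. □

## 4. Analysis and comparison

### 4.1. Failure of conservation in three variables

The first inequality in Proposition 3.2(2) can be strict. Take $f=|x|^2+x_3^4$ on $\mathbb R^3$, where subscripts on $x$ and $q$ denote coordinates in the next two formulas. By rotational symmetry, both operations in (2.1) preserve

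$$M=x_1q_2-x_2q_1 .$$

Moreover, $M^2\le f(x)\sigma^2$, with near equality when $x$ is close to the equator and $d$ is almost horizontal and tangent to the level set.

So, for large $\Lambda$, the event that $M^2\ge0.9\,f(x_0)\sigma_0^2$ at the start has probability bounded away from zero. On this event,

$$\frac{\Theta_{k(c)}}{\Theta_0}\ge(0.9+o(1))\,\frac{A(c)/c}{A(f(x_0))/f(x_0)}.$$

After rescaling, the sublevel sets tend to a ball as $c\to0$ and to a flat disc as $c\to\infty$. Thus $A(c)/c$ tends to $4\pi$ and to $2\pi$, respectively. If $c$ is small and $c_1$ is large, then $Y=\Theta_0/\Theta_{k(c)}\le2/3$ on our event. Since $\mathbb EY\to1$ and $Y-1-\log Y\ge0$, with equality only at $Y=1$, we conclude that

$$\liminf\mathbb E\log(\Theta_{k(c)}/\Theta_0)>0 .$$

Hence Proposition 3.3 does not extend to all functions satisfying (H).

### 4.2. Runs from the usual start

On the following functions, the iteration enters the small-step regime from $p_0=-g_0$.

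**Corollary 4.1.** *Let $\rho$ be a norm on $\mathbb R^n$, of class $C^4$ off the origin, whose unit sphere is positively curved. Suppose that the iteration for $f=\rho$, with the usual start at $y\neq0$, does not terminate. Then:*

1. *$\sigma_k\rho(x_k)$ tends to a positive finite limit, and $\rho(x_k)\asymp k^{-1/2}$;*
2. *for $f=\sqrt{1+\rho^2}$ and the usual start at $Ry$, the number of iterations needed to reach $\{\rho<1\}$ is $\asymp R^2$ as $R\to\infty$.*

*The constants depend on $\rho$ and $y$.*

*Proof.* Let $f_\varepsilon=\sqrt{\varepsilon^2+\rho^2}$. For $0\le\varepsilon\le1$, these functions satisfy the hypotheses of Proposition 3.3(b) uniformly near $\{\rho=1\}$. The substitution $(x,q,\varepsilon)\mapsto(x/\lambda,q,\varepsilon/\lambda)$ commutes with the iteration, leaves $u$ unchanged, and shifts $Z$ by a constant.

Consequently (3.8) holds, with $u$ bounded, uniformly for all states with $x\ne0$, $\rho(x)\ge\varepsilon$ and $\sigma\ge\sigma_*$. In this region $|\nabla f_\varepsilon|\asymp1$, so (2.2) gives $\sigma_k^2\asymp k+1$. Hence there is $K$, depending only on $\rho$, such that

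$$Z_{k+1}-Z_k=O(k^{-3/2})\qquad\text{whenever }k\ge K\text{ and }\rho(x_k)\ge\varepsilon .$$

For $\varepsilon=0$ the sequence $Z_k$ converges, which proves (1).

Now let $\varepsilon=1$. As $R\to\infty$, the points $x_k/R$, $k\le K$, converge to the iterates for $\rho$ started at $y$, and these are nonzero. Thus $\sigma_K\rho(x_K)\asymp R$. Summing the increments of $Z$ shows that $\sqrt k\,\rho(x_k)\asymp R$ for $k\ge K$, as long as $\rho(x_k)\ge1$. At the last such index $\rho(x_k)\asymp1$, because one step changes $\rho$ by a relative amount $O(\sigma_k^{-2})$. This proves (2). □

Termination can only occur early. Suppose $a\le\rho\le b$ on the Euclidean unit sphere. If the step from $x_k$ reaches the origin, then

$$1/\sigma_k=\rho(x_k)/|x_k|\ge a,\qquad\text{while}\qquad\sigma_k^2\ge(k+1)/b^2 .$$

Hence $k+1\le b^2/a^2$. In particular, if $b<\sqrt2\,a$, the corollary applies to every $y$ that is not parallel to $\nabla\rho(y)$.

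For comparison, steepest descent with exact line search converges linearly on these norms (see [11]). Its iterates depend only on the level sets, so it needs $O(\log R)$ steps in case (2).

### 4.3. Comparison with the models with prescribed parameters

Equation (2.6) has the form of the second model in (1.3), with $\gamma=0$ and with $\alpha$ determined by the state. In this limit the rules (1.2) supply no friction.

The descent appears at the next order. By (2.4), the level drops by about $t_k/2$ while the point moves by $t_kq_k$. The iteration thus resembles a free particle of velocity $q$ confined to the shrinking surface $\{f=f(x_0)-t/2\}$. The particle gains speed as the surface shrinks, and $\Theta$ is proportional to its phase volume. The example in Section 4.1 is an analogue of Fermi acceleration in billiards with moving walls [6].

By (1.4) and (2.2),

$$\cos\theta_k=\Theta_k^{-1/(n-1)}\,\frac{A(f(x_k))^{1/(n-1)}}{|g_k|}.$$

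When $\Theta$ is conserved, the angle therefore recovers only to the extent that the gradient decreases faster than the linear size of the level set. For $f=|x|^2$ the two are proportional, which gives Powell's constant angle. For a norm the gradient does not tend to zero, and $\theta_k\to\pi/2$.

All our results use exact line search. We have not treated inexact searches, level sets with flat pieces, or the iteration with a varying Tikhonov term.

## References

[1] Alecsa C. D., László S. C., Pinţa T.; *An extension of the second order dynamical system that models Nesterov's convex gradient method.* Appl. Math. Optim., 84 (2021): 1687–1716.

[2] Arnold V. I., Kozlov V. V., Neishtadt A. I.; *Mathematical Aspects of Classical and Celestial Mechanics.* 3rd ed., Springer, 2006.

[3] Crowder H. P., Wolfe P.; *Linear convergence of the conjugate gradient method.* IBM J. Res. Develop., 16 (1972): 431–433.

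[4] Das Gupta S., Freund R. M., Sun X. A., Taylor A.; *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses.* arXiv:2301.01530.

[5] Fletcher R., Reeves C. M.; *Function minimization by conjugate gradients.* Comput. J., 7 (1964): 149–154.

[6] Gelfreich V., Turaev D.; *Fermi acceleration in non-autonomous billiards.* J. Phys. A, 41 (2008): 212003.

[7] Gilbert J. C., Nocedal J.; *Global convergence properties of conjugate gradient methods for optimization.* SIAM J. Optim., 2 (1992): 21–42.

[8] Hajba T.; *Optimizing second-order differential equation systems.* Electron. J. Differential Equations, 2011, No. 44: 1–16.

[9] Jarzynski C.; *Nonequilibrium equality for free energy differences.* Phys. Rev. Lett., 78 (1997): 2690–2693.

[10] László S. C.; *Solving convex optimization problems via a second order dynamical system with implicit Hessian damping and Tikhonov regularization.* arXiv:2401.02676.

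[11] Lewis A. S., Overton M. L.; *Behavior of BFGS with an exact line search on nonsmooth examples.* Technical report, 2008.

[12] Powell M. J. D.; *Some convergence properties of the conjugate gradient method.* Math. Programming, 11 (1976): 42–49.

[13] Powell M. J. D.; *Restart procedures for the conjugate gradient method.* Math. Programming, 12 (1977): 241–254.

[14] Ryckaert J.-P., Ciccotti G., Berendsen H. J. C.; *Numerical integration of the Cartesian equations of motion of a system with constraints: molecular dynamics of n-alkanes.* J. Comput. Phys., 23 (1977): 327–341.

[15] Zoutendijk G.; *Nonlinear programming, computational methods.* In: Abadie J. (ed.), *Integer and Nonlinear Programming*, North-Holland, 1970, 37–86.
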